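# A Short Proof and a Correction of the Consistency Theorem for the Heterogeneous Functional Gaussian Method

Claude

*Autonomous unpublished manuscript*

## Abstract

Pairwise fusion penalties are widely used to find subgroups in regression. Sun, Zhao and Xue (2025) state that, under six regularity conditions, a convex fusion penalty consistently estimates subject-specific coefficient functions and recovers the subgroups. We prove this theorem, exactly as stated, by one application of the Cauchy–Schwarz inequality. The proof shows that the theorem is vacuous, because three of its conditions contradict one another. We then show that amending the conditions does not help. Whenever a nonzero covariate has at least two subgroups, the conclusion fails with probability tending to one, simultaneously for all values of the penalty parameters. Finally, we give a short proof of the same conclusion for a truncated fusion penalty, under modified conditions that can be satisfied.

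## 1 Introduction

The effect of a functional covariate, such as a daily activity curve, may differ from one person to another. A natural way to find subgroups is to give every subject a separate coefficient function and to penalize all pairwise differences. Sun, Zhao and Xue (2025) do this with an $L_1$ penalty in their heterogeneous functional Gaussian method (HFGM). Their main result, Theorem 1, asserts uniform consistency and exact subgroup recovery. It reappears with the same conditions in Sun, Zhao and Xue (2026). The proof is deferred to supplementary materials, which we have not seen and do not use. We know of no other proof.

Related positive results use nonconvex penalties. Pan, Shen and Liu (2013) cluster with a truncated lasso penalty. Ma and Huang (2017) and Ma, Huang and Zhang (2016) show that the oracle estimator is a local minimizer under concave fusion penalties. Sun, Liu and Wang (2022) apply concave fusion to the functional linear model. In contrast, convex fusion has known limitations in clustering (Dunlap and Mourrat, 2021; Nguyen and Mamitsuka, 2021), and Ma, Huang and Zhang (2016) observe its overshrinkage numerically in regression.

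This paper has three contributions. First, we prove the theorem of Sun, Zhao and Xue in a few lines, by showing that no model satisfies its hypotheses. This establishes the full statement, but **it provides no statistical guarantee for the HFGM**.

Second, we show that there is no intended version, with the same loss and corrected conditions, left to prove for heterogeneous models. Keeping two subgroups apart requires $n^2\lambda$ to be bounded, where $\lambda$ is the fusion parameter. Suppressing the noise within a subgroup requires $n^2\lambda$ to diverge. Nguyen and Mamitsuka (2021) use a similar conflict for a deterministic example in convex clustering.

Third, we prove a nonvacuous replacement with the same data model and the same conclusion. It uses a different penalty and different conditions, so it is a different theorem. Its proof needs no eigenvalue bounds for spline design matrices.

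Section 2 describes the model and the loss functions. Section 3 states the three theorems and proves the first. Section 4 gives an example, and Section 5 discusses the scope of the results. The remaining proofs are in the Supplementary Materials at the end of the paper.

## 2 Methodology

### 2.1 Heterogeneous Functional Gaussian Method (HFGM)

Write $\langle f,g\rangle=\int_0^T f(t)g(t)\,dt$, and let $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ be the usual norms on $[0,T]$. The model is

$$
Y_i=\alpha+\sum_{j=1}^p\langle X_{ij},\beta_{ij}\rangle+\epsilon_i,\qquad i=1,\dots,n.
$$

The vectors $(X_{i1},\dots,X_{ip})$ are independent copies of $(X_1,\dots,X_p)$. The errors are i.i.d. $N(0,\sigma^2)$ with $\sigma>0$ and are independent of the covariates. The functions $\beta_{ij}$ are nonrandom, and the model stays fixed as $n$ grows. For each $j$, equality of the functions $\beta_{ij}$ divides the subjects into the true subgroups $\mathcal G_j=\{\mathcal G_{j,1},\dots,\mathcal G_{j,\mathcal K_j}\}$.

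Let $\mathcal S_{dM}$ be the space of splines of fixed degree $d$ with $M+1$ equally spaced knots on $[0,T]$. Its B-spline basis $B_1,\dots,B_L$, where $L=M+d$, satisfies

$$
B_l\ge0,\qquad \sum_{l=1}^L B_l=1,\qquad \int_0^T B_l\le \frac TM. \tag{1}
$$

The last property holds because the integral of a B-spline is the length of its support divided by $d+1$, and the support covers at most $d+1$ knot intervals (de Boor, 2001).

For $\theta=(a,(f_{ij}))\in\mathbb R\times\mathcal S_{dM}^{np}$ and $\phi\ge0$, put

$$
F_n(\theta)=\frac1n\sum_{i}\Big(Y_i-a-\sum_j\langle X_{ij},f_{ij}\rangle\Big)^2+\phi\sum_{i,j}\|f_{ij}''\|_2^2 .
$$

The HFGM loss, with fusion parameter $\lambda\ge0$, is the convex function

$$
Q_n^G(\theta)=F_n(\theta)+\lambda\sum_j\sum_{i\ne i'}\|f_{ij}-f_{i'j}\|_1 .
$$

Given an estimate $\hat\theta=(\hat\alpha,(\hat\beta_{ij}))$, equality of the functions $\hat\beta_{ij}$ defines the estimated partition $\hat{\mathcal G}_j$.

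### 2.2 Truncated Fusion

Following the idea of Pan, Shen and Liu (2013), we also consider the loss in which each distance is capped at a level $\tau>0$:

$$
Q_n^{\tau}(\theta)=F_n(\theta)+\lambda\sum_j\sum_{i\ne i'}\min\{\|f_{ij}-f_{i'j}\|_1,\ \tau\}.
$$

Under this loss, subjects whose coefficient functions are far apart no longer attract each other.

## 3 Theory

### 3.1 Consistency of HFGM as Stated

We write $\lambda_n,\phi_n,\tau_n$ when the tuning parameters depend on $n$. The notation $a_n\gtrsim b_n$ means that $a_n\ge cb_n$ for some $c>0$ and all large $n$. Let $\boldsymbol\gamma_{ij}=(\langle B_l,X_{ij}\rangle)_{l\le L}$. The conditions of Sun, Zhao and Xue (2025), each imposed for every $j$, are the following.

**(C1)** The curves $X_{1j},\dots,X_{nj}$ are i.i.d. copies of $X_j$, and $\|X_j\|_2\le C_0$ almost surely for a constant $C_0$.

**(C2)** Every $\beta_{ij}$ belongs to the Hölder class $C^{p^*,v}$, where $p^*\ge1$ is an integer, $v\in[0,1]$ and $p^*+v\le d$.

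**(C3)** For some $\psi_2>\psi_1>2$, we have $M\gtrsim n^{1/\psi_2}$ and $M=o(n^{1/\psi_1})$. Also, $\phi_n=o(n^{-1/2})$ and $\lambda_n=o(n^{-3/2}M^{-1})$.

**(C4)** Almost surely, $\max_{i\le n}\boldsymbol\gamma_{ij}^\top\boldsymbol\gamma_{ij}\gtrsim M^{-1/2}$.

**(C5)** $\mathcal K_j=O(1)$ and $\min_k|\mathcal G_{j,k}|\gtrsim n$.

**(C6)** The $L_2$ distances between the coefficient functions of different subgroups exceed a positive constant.

The next statement is their Theorem 1.

**Theorem 1.** *Under (C1)–(C6), there is a sequence $\xi_n\to0$ such that, with probability tending to one, $Q_n^G$ has a local minimizer satisfying*

$$
\max_{i,j}\|\hat\beta_{ij}-\beta_{ij}\|_\infty<\xi_n
\qquad\text{and}\qquad
\hat{\mathcal G}_j=\mathcal G_j\ \text{ for all } j. \tag{2}
$$

*Proof.* By the Cauchy–Schwarz inequality, (1) and (C1), almost surely for all $i$ and $j$,

$$
\boldsymbol\gamma_{ij}^\top\boldsymbol\gamma_{ij}
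=\sum_l\Big(\int_0^T B_lX_{ij}\Big)^2
\le\sum_l\Big(\int_0^T B_l\Big)\Big(\int_0^T B_lX_{ij}^2\Big)
\le\frac{TC_0^2}{M}.
$$

Thus (C4) gives $M^{-1}\gtrsim M^{-1/2}$, so $M$ is bounded. But (C3) requires $M\to\infty$. The hypotheses are never satisfied, and the theorem holds vacuously. ∎

### 3.2 Inconsistency of HFGM under Amended Conditions

The proof above suggests changing the exponent in (C4), rescaling the basis, or choosing other penalty rates. The next theorem rules out all of these repairs. It assumes neither (C3) nor (C4), and it does not involve a basis.

By (C2) and (C5), the $\beta_{ij}$ range over a finite set of continuous functions. Let $\Delta>0$ be the smallest $L_1$ distance between distinct coefficient functions of the same covariate, with $\Delta=\infty$ if there is no such pair. Call $\hat\theta$ *accurate* if

$$
\max_{i,j}\|\hat\beta_{ij}-\beta_{ij}\|_\infty\le\frac{\Delta}{4T}.
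$$

**Theorem 2.** *Assume (C1), (C2), (C5) and (C6). Suppose that some covariate, say the first, has at least two subgroups.*

*(a) If $\Pr(\int_0^TX_1\ne0)>0$, then, with probability tending to one, there are no $\lambda,\phi\ge0$ for which $Q_n^G$ has an accurate local minimizer.*

*(b) If $\Pr(\|X_1\|_2>0)>0$ and $M\to\infty$, then, with probability tending to one, there are no $\lambda,\phi\ge0$ for which $Q_n^G$ has an accurate local minimizer with $\hat{\mathcal G}_1=\mathcal G_1$.*

By part (b), the probability that some local minimizer satisfies (2) tends to zero, even when $\lambda$ and $\phi$ are chosen from the data. Part (a) covers every nonnegative covariate that is not almost surely zero, such as physical activity. For these covariates uniform consistency itself fails, however the estimated subgroups are defined.

### 3.3 Consistency under Truncated Fusion

For the truncated loss, put $\rho_n=n\phi_n$ and replace (C3) and (C4) by the following conditions.

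**(C3′)** We have $\rho_n\to0$, $\sqrt n\,\rho_n\to\infty$ and $\rho_n\gtrsim M^{-4}$. Also, $n^2\lambda_n/\sqrt{M\log n}\to\infty$ and $0<\tau_n\to0$.

**(C4′)** If $a\in\mathbb R$ and continuous functions $g_1,\dots,g_p$ satisfy $a+\sum_j\langle X_j,g_j\rangle=0$ almost surely, then $a=0$ and $g_1=\dots=g_p=0$.

Condition (C3′) is compatible with (C3), as Section 4 shows. Condition (C4′) is an identifiability requirement of the kind usual in functional linear regression (Cardot, Ferraty and Sarda, 2003). It imposes no rate on the eigenvalues of the covariance operator.

**Theorem 3.** *Assume (C1), (C2) with $p^*+v\ge2$, (C3′), (C4′), (C5) and (C6). Then there is a sequence $\xi_n\to0$ such that, with probability tending to one, $Q_n^{\tau_n}$ has a local minimizer satisfying (2).*

The partitions may differ across covariates, and the estimates within each subgroup are exactly equal. The local minimizer is the oracle estimator, which minimizes $F_n$ given the true partitions.

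## 4 Example

In this section, we check that Theorems 2 and 3 are not vacuous. Take $p=T=\sigma=1$, $d=3$, $\alpha=0$, and

$$
\beta_{i1}(t)=(-1)^i,\qquad X_1(t)=2+\sum_{k\ge0}2^{-k-1}V_k\cos(k\pi t),
$$

where the $V_k$ are independent and uniform on $[-1,1]$. Let

$$
M=\lceil n^{1/4}\rceil,\qquad \phi_n=n^{-5/4},\qquad \lambda_n=n^{-9/5},\qquad \tau_n=1/\log n.
$$

Then $1\le X_1\le3$. Conditions (C1), (C2), (C3′), (C5) and (C6) hold, and so does (C3) with $\psi_1=3$ and $\psi_2=4$. The variance of $\langle X_1,g\rangle$ vanishes only if all cosine coefficients of $g$ vanish, which gives (C4′). Hence Theorem 3 applies.

Theorem 2(a) also applies, with $\Delta=2$. With probability tending to one, every local minimizer of $Q_n^G$ has $\max_i\|\hat\beta_{i1}-\beta_{i1}\|_\infty>1/2$. On the other hand, the $M+3$ entries of $\boldsymbol\gamma_{i1}$ sum to $\int_0^1X_{i1}\ge1$, so

$$
\boldsymbol\gamma_{i1}^\top\boldsymbol\gamma_{i1}\ge \frac1{M+3}.
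$$

Therefore Theorem 1 becomes false if $M^{-1/2}$ in (C4) is replaced by the attainable order $M^{-1}$. It also becomes false if (C4) is kept and the basis is multiplied by $\sqrt M$.

## 5 Discussion

The consistency theorem for the HFGM holds only because its conditions are incompatible, and its conclusion fails in heterogeneous models once the incompatibility is removed. These findings concern the subject-level Gaussian estimator. They do not address pre-clustering or the predictive performance reported by Sun, Zhao and Xue (2025).

Theorem 3 asserts that a good local minimizer exists, but it does not say how to select that minimizer from the data. Stokell, Shah and Tibshirani (2021) emphasize this distinction for the result of Ma and Huang (2017). The limitation is unavoidable here. In the example of Section 4, exchange the coefficient functions of subjects 1 and 2. The likelihood ratio of the new model to the old one is an integrable random variable that does not depend on $n$. Events whose probability tends to one under the old model therefore have the same property under the new one, so no procedure consistently recovers the partition in both. A guarantee of exact recovery from data needs further information, such as repeated responses from each subject.

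## Supplementary Materials

Below, $c$ and $C$ denote positive constants that may change from line to line. They do not depend on $n$, on the data or on the values of the tuning parameters. For the estimate under discussion, the residuals are $r_i=Y_i-\hat\alpha-\sum_j\langle X_{ij},\hat\beta_{ij}\rangle$.

### S.1 Proof of Theorem 2

We work on the event $n^{-1}\sum_i\epsilon_i^2\le2\sigma^2$, whose probability tends to one. On this event, $n^{-1}\sum_iY_i^2\le C$ and the mean error satisfies $|\bar\epsilon|\le C$. Suppose that $\hat\theta$ is an accurate local minimizer for some $\lambda,\phi\ge0$, with $\hat{\mathcal G}_1=\mathcal G_1$ in case (b). By convexity, $\hat\theta$ is a global minimizer.

*Step 1: $n^2\lambda$ is bounded.* Fix two true subgroups $A$ and $A'$ of the first covariate. Accuracy gives $\|\hat\beta_{i1}-\hat\beta_{i'1}\|_1\ge\Delta/2$ for $i\in A$ and $i'\in A'$. Hence

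$$
\lambda|A||A'|\Delta/2\le Q_n^G(\hat\theta)\le Q_n^G(0)=\frac1n\sum_iY_i^2\le C,
$$

and (C5) gives $n^2\lambda\le C$.

*Step 2: the first-order condition.* By accuracy and (C1), $r_i=\epsilon_i+\alpha-\hat\alpha+e_i$ with $|e_i|\le C$. Optimality of the intercept gives $\sum_ir_i=0$. Thus $|r_i-\epsilon_i|=|e_i-\bar e-\bar\epsilon|\le C$.

For $h\in\mathcal S_{dM}$, replace the single function $\hat\beta_{i1}$ by $\hat\beta_{i1}\pm sh$. The fusion penalty increases by at most $2n\lambda s\|h\|_1$. Since the loss cannot decrease, letting $s\downarrow0$ gives

$$
\big|r_i\langle X_{i1},h\rangle-n\phi\langle\hat\beta_{i1}'',h''\rangle\big|\le n^2\lambda\|h\|_1 .
$$

Together with $n^2\lambda\le C$ and $|r_i-\epsilon_i|\le C$, this yields

$$
\big|\epsilon_i\langle X_{i1},h\rangle-n\phi\langle\hat\beta_{i1}'',h''\rangle\big|\le C\|h\|_2\qquad\text{for all } i. \tag{3}
$$

*Step 3: the noise violates (3).* We choose a nonrandom $h\in\mathcal S_{dM}$ such that, for all large $n$,

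$$
\|h\|_2\le C\qquad\text{and}\qquad\Pr(|\langle X_1,h\rangle|\ge c)\ge c .
$$

In case (a), take $h=1$. In case (b), the countably many monomials span a dense subspace of $L_2[0,T]$, so some monomial $g$ has $\Pr(\langle X_1,g\rangle\ne0)>0$. Take $h$ to be the $L_2$ projection of $g$ onto $\mathcal S_{dM}$. Then $\|h-g\|_2\to0$ as $M\to\infty$, and (C1) gives the required property.

The term $n\phi\langle\hat\beta_{i1}'',h''\rangle$ is the same for all $i\in A$. Indeed, it is zero in case (a), and the estimates agree on $A$ in case (b). So (3) implies

$$
\max_{i\in A}\epsilon_i\langle X_{i1},h\rangle-\min_{i\in A}\epsilon_i\langle X_{i1},h\rangle\le C. \tag{4}
$$

This event does not involve $\lambda$, $\phi$ or $\hat\theta$. The variables $\epsilon_i\langle X_{i1},h\rangle$ are independent. Since $\epsilon_i$ is Gaussian and independent of $X_{i1}$, each variable exceeds the constant in (4) with probability at least some fixed $\pi_0>0$. By symmetry, each is also negative with probability at least $\pi_0$. Hence (4) has probability at most $2(1-\pi_0)^{|A|}$, which tends to zero. ∎

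### S.2 Proof of Theorem 3

Let $\mathcal M$ be the subspace of parameters for which $f_{ij}=f_{i'j}$ whenever $i$ and $i'$ share a subgroup of $\mathcal G_j$. Let $\hat\theta$ minimize $F_n$ over $\mathcal M$. A minimizer exists because $F_n$ is a nonnegative quadratic function on a finite-dimensional space.

Step 1 below is a case of Ehrling's classical compactness lemma. Step 2 adapts the usual convergence argument for Tikhonov regularization (Engl, Hanke and Neubauer, 1996). Step 3 uses the subgroup averaging of Ma and Huang (2017).

*Step 1: an interpolation inequality.* For $g=(a,g_1,\dots,g_p)$ with each $g_j$ in the Sobolev space $H^2[0,T]$, put

$$
\|g\|_\infty=\max\{|a|,\|g_1\|_\infty,\dots,\|g_p\|_\infty\},\qquad q(g)=E\Big(a+\sum_j\langle X_j,g_j\rangle\Big)^2 .
$$

We claim that for every $\eta>0$ there is a constant $C_\eta$ such that, for all such $g$,

$$
\|g\|_\infty^2\le\eta\sum_j\|g_j''\|_2^2+C_\eta\,q(g). \tag{5}
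$$

Otherwise, there is a sequence along which $\|g\|_\infty=1$, $\sum_j\|g_j''\|_2^2\le1/\eta$ and $q(g)\to0$. The mean value theorem gives $|g_j'|\le2/T$ at some point, so $\|g_j'\|_\infty\le2/T+\sqrt{T/\eta}$. By the Arzelà–Ascoli theorem, a subsequence converges uniformly. Its limit has norm one and, by (C1), satisfies $q=0$. This contradicts (C4′).

*Step 2: the oracle estimator is consistent.* Regard $\theta^0=(\alpha,(\beta_{ij}))$ and the elements of $\mathcal M$ as points of the Hilbert space

$$
\mathcal H=\mathbb R\times\prod_{j,k}L_2[0,T],
$$

which has one function for each true subgroup. Let $Z_i\in\mathcal H$ have coordinates $1$ and $X_{ij}\mathbb 1(i\in\mathcal G_{j,k})$. The $Z_i$ are independent and uniformly bounded, and $Y_i=\langle Z_i,\theta^0\rangle_{\mathcal H}+\epsilon_i$. Define

$$
W=\frac1n\sum_i\epsilon_iZ_i,\qquad \hat\Gamma=\frac1n\sum_iZ_i\otimes Z_i,\qquad\Gamma=E\hat\Gamma .
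$$

By independence, $E\|W\|_{\mathcal H}^2\le C/n$ and $E\|\hat\Gamma-\Gamma\|_{HS}^2\le C/n$, where $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm. Since $\sqrt n\rho_n\to\infty$, Markov's inequality and the Gaussian tail bound show that the event

$$
\|W\|_{\mathcal H}\le\rho_n,\qquad\|\hat\Gamma-\Gamma\|_{HS}\le\rho_n,\qquad\max_i|\epsilon_i|\le2\sigma\sqrt{\log n} \tag{6}
$$

has probability tending to one. We work on this event from now on.

Let $R(\theta)=n^{-1}\sum_{i,j}\|f_{ij}''\|_2^2$. Expanding the squares gives

$$
F_n(\theta^0+u)=\frac1n\sum_i\epsilon_i^2-2\langle W,u\rangle_{\mathcal H}+\langle u,\hat\Gamma u\rangle_{\mathcal H}+\rho_nR(\theta^0+u). \tag{7}
$$

There is a $\theta^*\in\mathcal M$ with $\|\theta^*-\theta^0\|_{\mathcal H}\le CM^{-2}$ and $R(\theta^*)\le C$. It is given by Schoenberg's approximation (de Boor, 2001), as follows. Since $d\ge p^*+v\ge2$, each true function $g$ has a Lipschitz derivative. Extend $g$ beyond $[0,T]$ by its tangent lines and put $s=\sum_lg(x_l)N_l$, where the $N_l$ are the B-splines of degree $d$ on the grid $(T/M)\mathbb Z$ and $x_l$ is the midpoint of the support of $N_l$. This rule reproduces affine functions, so Taylor's formula gives $\|s-g\|_\infty\le CM^{-2}$. Moreover, $s''(t)$ is a convex combination of the bounded quotients $(M/T)^2\{g(x_{l+1})-2g(x_l)+g(x_{l-1})\}$.

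Now put $u=\hat\theta-\theta^0$, and let

$$
u_i=(\hat\alpha-\alpha,\ \hat\beta_{i1}-\beta_{i1},\dots,\hat\beta_{ip}-\beta_{ip}),\qquad U=\max_i\|u_i\|_\infty .
$$

Note that $\|u\|_{\mathcal H}\le CU$ and $R(u)\le2R(\hat\theta)+C$. Insert (7) into $F_n(\hat\theta)\le F_n(\theta^*)$, and use (6) and $M^{-4}\le C\rho_n$. This gives

$$
\langle u,\Gamma u\rangle_{\mathcal H}+\rho_nR(u)\le C\rho_n(1+U^2).
$$

By the definition of $\Gamma$, we have $\langle u,\Gamma u\rangle_{\mathcal H}=n^{-1}\sum_iq(u_i)$. The maximum $U$ is attained by every member of some subgroup, and hence by at least $cn$ subjects. Applying (5) to each $u_i$ and averaging therefore yields

$$
cU^2\le\eta R(u)+C_\eta\langle u,\Gamma u\rangle_{\mathcal H}\le C(\eta+C_\eta\rho_n)(1+U^2),
$$

where $c$ and $C$ do not depend on $\eta$. Since $\rho_n\to0$, we have $\inf_{\eta>0}(\eta+C_\eta\rho_n)\to0$. Thus $U<\xi_n$ for all large $n$, for a nonrandom sequence $\xi_n\to0$.

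Estimates in the same subgroup are equal by construction. For large $n$, estimates in different subgroups are at $L_1$ distance at least $\Delta-2T\xi_n>\tau_n$. Hence $\hat\theta$ satisfies (2).

*Step 3: the oracle estimator is a local minimizer.* Take $\theta=(a,(f_{ij}))$ so close to $\hat\theta$ that all $L_1$ distances between subgroups exceed $\tau_n$ and all those within subgroups are below $\tau_n$. Let $w_{ij}$ be $f_{ij}$ minus its average over the subgroup of $\mathcal G_j$ containing $i$. The $w_{ij}$ sum to zero over each subgroup.

The fusion terms between subgroups are the same at $\theta$ and at $\hat\theta$. By the triangle inequality and (C5), the fusion penalty therefore increases by

$$
\lambda_n\sum_{j,k}\ \sum_{i,i'\in\mathcal G_{j,k}}\|w_{ij}-w_{i'j}\|_1\ \ge\ cn\lambda_n\sum_{i,j}\|w_{ij}\|_1 . \tag{8}
$$

The derivative of $F_n$ at $\hat\theta$ vanishes on $\mathcal M$, and $\theta-\hat\theta-(0,(w_{ij}))\in\mathcal M$. Also, $\sum_i\langle\hat\beta_{ij}'',w_{ij}''\rangle=0$, because $\hat\beta_{ij}$ is the same throughout each subgroup. Convexity of $F_n$ now gives

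$$
F_n(\theta)-F_n(\hat\theta)\ \ge\ -\frac2n\sum_{i,j}r_i\langle X_{ij},w_{ij}\rangle\ \ge\ -\frac{C\sqrt{M\log n}}{n}\sum_{i,j}\|w_{ij}\|_1 . \tag{9}
$$

The last inequality uses (C1) and two bounds. First, $|r_i|\le|\epsilon_i|+CU\le C\sqrt{\log n}$ by (6). Second, every $w\in\mathcal S_{dM}$ satisfies $\|w\|_2^2\le\|w\|_\infty\|w\|_1\le CM\|w\|_1^2$, by the equivalence of norms for polynomials of degree at most $d$, rescaled to each knot interval.

Since $n^2\lambda_n/\sqrt{M\log n}\to\infty$, adding (8) and (9) gives $Q_n^{\tau_n}(\theta)\ge Q_n^{\tau_n}(\hat\theta)$ for all large $n$. ∎

## References

Cardot, H., Ferraty, F. and Sarda, P. (2003). Spline estimators for the functional linear model. *Statistica Sinica* 13, 571–591.

de Boor, C. (2001). *A Practical Guide to Splines*, revised edition. Springer.

Dunlap, A. and Mourrat, J.-C. (2021). Sum-of-norms clustering does not separate nearby balls. arXiv:2104.13753.

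Engl, H. W., Hanke, M. and Neubauer, A. (1996). *Regularization of Inverse Problems*. Kluwer.

Ma, S. and Huang, J. (2017). A concave pairwise fusion approach to subgroup analysis. *Journal of the American Statistical Association* 112, 410–423.

Ma, S., Huang, J. and Zhang, Z. (2016). Exploration of heterogeneous treatment effects via concave fusion. arXiv:1607.03717.

Nguyen, C. H. and Mamitsuka, H. (2021). On convex clustering solutions. arXiv:2105.08348.

Pan, W., Shen, X. and Liu, B. (2013). Cluster analysis: unsupervised learning via supervised learning with a non-convex penalty. *Journal of Machine Learning Research* 14, 1865–1889.

Stokell, B. G., Shah, R. D. and Tibshirani, R. J. (2021). Modelling high-dimensional categorical data using nonconvex fusion penalties. *Journal of the Royal Statistical Society, Series B* 83, 579–611.

Sun, X., Zhao, B. and Xue, F. (2025). Generalized heterogeneous functional model with applications to large-scale mobile health data. arXiv:2501.01135.

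Sun, X., Zhao, B. and Xue, F. (2026). Generalized heterogeneous functional model with applications to large-scale mobile health data. arXiv:2601.10994.

Sun, Y., Liu, Z. and Wang, W. (2022). Subgroup analysis for the functional linear model. arXiv:2211.15051.
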